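# Newton's Method for the Geometric Median and the Breakdown Point of Successive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a method of Minsker and Strawn for computing the geometric median of $k$ points. Each iteration divides a smoothing parameter by a fixed ratio $M>1$ and takes one full Newton step. We ask how large $M$ may be, and whether the method is as robust as the estimator it computes. We prove that (a) the iterates converge for every sample, in every dimension, if $M\le 1+0.01k^{-1/3}$, and escape to infinity on an open set of samples if $M\ge 1+Ck^{-1/3}$; (b) when all but a fraction $\alpha<1/2$ of the points coincide, the critical value of $M-1$ has order $k^{-1/3}+\alpha^{-2/3}\sqrt{1-2\alpha}$. Consequently, no fixed ratio preserves the breakdown point $1/2$ of the median. The breakdown point of the method is $\frac12-\Theta((M-1)^2)$ for $M$ near one and $\Theta(M^{-3/2})$ for large $M$. Finally, we show that a ratio independent of $k$ suffices for well-separated samples, and for reaching the classical error bound of the median of means estimator.

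## 1. Introduction

The geometric median of $y_1,\dots,y_k\in\mathbb R^d$ is a minimizer $\widehat m$ of $F(x)=\frac1k\sum_i\|x-y_i\|$. Fermat asked for it in the case of three points, and it has since become a basic object in location theory and robust statistics. Lopuhaä and Rousseeuw [7] showed that its breakdown point is $1/2$, and Minsker [8] used a quantitative form of this fact to analyze the geometric median of means estimator. Its simplest form is the *exact fit property* [12]: if more than half of the points coincide, then $\widehat m$ is their common value.

The median is computed iteratively, most often by Weiszfeld's algorithm; see the survey by Beck and Sabach [1]. A common way to handle the singularities of $F$, going back at least to Eyster, White and Wierwille [4], is to replace it with

$$F_\tau(x)=\frac1k\sum_{i=1}^k\sqrt{\|x-y_i\|^2+\tau^2}.$$

Minsker and Strawn [9, section 4.1] call $F_\tau$ the Charbonnier relaxation. They propose to start from the sample mean $x_0=\bar y$ and to iterate

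$$\tau_t=\tau_{t-1}/M,\qquad x_t=\mathcal N_{\tau_t}(x_{t-1}),\qquad \mathcal N_\tau(x):=x-\nabla^2F_\tau(x)^{-1}\nabla F_\tau(x).\tag{1.1}$$

There is no damping and no line search. They report that this method performed best in practice, and they leave its analysis open.

Convergence cannot be taken for granted: for a single point at the origin, $\mathcal N_\tau(x)=-\|x\|^2x/\tau^2$ is the textbook example of a divergent Newton iteration. Moreover, the median is used because some of the data may be corrupted, and corrupted points could attack the iteration while leaving $\widehat m$ in place. In this paper we determine, up to absolute constants, which ratios $M$ are safe and how much contamination each ratio tolerates.

### 1.1. Convergence guarantees

We show that if $M\le1+0.01k^{-1/3}$ and $\tau_0$ is at least ten times the radius of the sample, then

$$F(x_t)-F(\widehat m)\le 2\tau_t\tag{1.2}$$

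for all $t$. Thus accuracy $\varepsilon$ takes $O(k^{1/3}\log(\tau_0/\varepsilon))$ Newton steps, whatever the dimension and the conditioning of the data.

The path-following theory of Nesterov and Nemirovskii [10], applied with the standard conic barrier, permits a ratio $1+ck^{-1/2}$. Accordingly, the method of Xue and Ye [13] solves on the order of $\sqrt k\log(1/\varepsilon)$ linear systems. The factor $k^{1/3}$ appears in the work of Chin et al. [2], but with polynomial dependence on $1/\varepsilon$. Qi and Zhou [11] and Görner and Kanzow [5] obtain globally convergent Newton methods by means of line searches.

The closest work is by Cohen et al. [3]. They achieve a constant ratio with a different smoothing, using an eigenvector computation, a line search and inner iterations at every stage. They remark (footnote 3) that it is unclear how to extend their proof to $F_\tau$. Their running time $O(kd\log^3(k/\varepsilon))$ has a better dependence on $k$ than that of (1.1). Our subject is what full Newton steps alone can do.

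The proof follows the usual pattern of keeping a Newton decrement small [10]. Like the argument in [3], it rests on the stability of the Hessian. We measure this stability at the scale of the distance to the nearest data point, which can be much larger than $\tau$. The permissible step is then controlled by a ratio of negative moments of the distances to the data.

### 1.2. Divergence and breakdown

We prove that the exponent $1/3$ is sharp. The iteration can diverge even when a majority of the points coincide, so that the median is evident. For such samples we find the order of the critical ratio at every level of contamination.

Hawkins and Olive [6] stressed, in the setting of resampling methods for regression, that an algorithm can lack the statistical properties of the estimator it implements. We know of no earlier quantitative result of this kind for a smoothing method, where the underlying problem is convex.

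### 1.3. Organization

Section 2 contains the definitions and the main theorems. Section 3 develops the one-step analysis and proves the convergence results. Section 4 constructs divergent samples in three ranges of $M$ and identifies the critical ratio.

## 2. Main results

The iteration (1.1) commutes with translations, and with multiplying the data and $\tau_0$ by a common factor. We assume throughout that

$$\max_i\|y_i-\bar y\|\le\tau_0/10.\tag{2.1}$$

For the choice $\tau_0=1$ made in [9], this amounts to rescaling the data. We study the whole sequence $(x_t)$, without a stopping rule. Besides arbitrary samples, we consider two classes.

1. **Contaminated samples.** For $0\le\alpha<1/2$ and $\rho\ge0$, the class $\mathcal D_1(\alpha,\rho)$ consists of samples with at least $(1-\alpha)k$ points within distance $\rho$ of some point $\mu$. If $\rho=0$, the unique median is $\mu$.

2. **Separated samples.** For $0<\zeta\le1$, the class $\mathcal D_2(\zeta)$ consists of samples that, for some $\rho>0$, belong to $\mathcal D_1(1/4,\rho)$ and satisfy $\|y_i-y_j\|\ge\zeta\rho$ for all $i\ne j$.

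Write $\widehat{\mathbb E}$ for the average over $i=1,\dots,k$, and set

$$g_i=\sqrt{\|x-y_i\|^2+\tau^2},\qquad\gamma=\min_ig_i,\qquad\kappa(x,\tau)=\frac{\widehat{\mathbb E}\,g^{-2}}{\gamma\,\widehat{\mathbb E}\,g^{-3}}\ge1 .$$

Our first result gives sufficient conditions for convergence.

**Theorem 2.1.**

*(a) If $M\le1+0.01k^{-1/3}$, then (1.2) holds for every sample and all $t$. It also holds for any variable schedule with $1\le\tau_t/\tau_{t+1}\le1+0.01/\kappa(x_t,\tau_t)$.*

*(b) If the sample belongs to $\mathcal D_1(\alpha,\rho)$ and $M\le1+\sqrt{1-2\alpha}/400$, then for all $t$ with $\tau_t\ge\rho$, inequality (1.2) holds and*

$$\|x_t-\mu\|\le\frac{3\tau_t}{\sqrt{1-2\alpha}}.$$

*(c) If the sample belongs to $\mathcal D_2(\zeta)$ and $M\le1+10^{-4}\zeta^{3/2}$, then (1.2) holds for all $t$.*

**Remark 2.2.**

1. Since $F$ is coercive, (1.2) implies that $x_t$ approaches the set of medians as $\tau_t\to0$. For non-collinear data, the quadratic growth condition [9, Theorem 2.3] turns (1.2) into an explicit bound for $\|x_t-\widehat m\|$.
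2. The ratio $1+0.01/\kappa(x_t,\tau_t)$ costs $O(k)$ additional operations per step. It is safe for all data, and the proof shows that it is never smaller than the fixed ratios in (a) and (b), in their respective settings.
3. A standard Gaussian sample with $d\gg\log k$ belongs to $\mathcal D_2(1/2)$ with high probability (take $\rho=2\sqrt d$). For such data a universal ratio suffices.

Our second result identifies the critical ratio. Put

$$\phi(k,\alpha)=k^{-1/3}+\frac{\sqrt{1-2\alpha}}{\alpha^{2/3}}.$$

**Theorem 2.3.** *There are absolute constants $0<c<C$ such that the following hold for all $d\ge2$ and $0<\alpha<1/2$.*

*(a) If $M\le1+c\,\phi(k,\alpha)$, then $x_t\to\widehat m$ for every sample of size $k$ in $\mathcal D_1(\alpha,0)$.*

*(b) If $M\ge1+C\phi(k,\alpha)$ and $k\ge\max(128,2/\alpha)$, then some sample of size $k$ in $\mathcal D_1(\alpha,0)$ satisfies (2.1) and has $\|x_t\|\to\infty$. Condition (2.1) and the divergence persist under all sufficiently small perturbations of the points.*

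**Remark 2.4.**

1. The following heuristic explains two of the exponents. Against distant outliers of total weight $\alpha\approx1/2$, the minimizer of $F_\tau$ lies at distance $D\asymp\tau/\sqrt{1-2\alpha}$ from the majority. It advances by about $(M-1)D$ per step. A cluster of weight $p\ge1/k$ in its way can act as an obstacle of width about $\tau+p^{1/3}D$. The iterates can jump over it once $M-1\gg\sqrt{1-2\alpha}+k^{-1/3}$.
2. The constants are not optimized. We obtain no numerical value for $C$, because one part of the proof uses compactness.

Define the *breakdown point* $\alpha^*(M)$ of the method, in the exact fit sense, as the supremum of those $\alpha<1/2$ for which $x_t\to\widehat m$ on all samples in $\mathcal D_1(\alpha,0)$, of all sizes.

**Corollary 2.5.** *Let $d\ge2$. If $k\ge128$ and $M\ge1+3Ck^{-1/3}$, the iterates diverge on a nonempty open set of samples of size $k$. Moreover, up to absolute constants,*

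$$\tfrac12-\alpha^*(M)\asymp(M-1)^2\quad(1<M\le2),\qquad\alpha^*(M)\asymp M^{-3/2}\quad(M\ge2).$$

*Proof.* For the first claim take $\alpha=\frac12-\frac1{2k}$, so that $\phi(k,\alpha)\le3k^{-1/3}$. For the second, note that $\alpha\mapsto\alpha^{-2/3}\sqrt{1-2\alpha}$ is a decreasing bijection of $(0,1/2)$ onto $(0,\infty)$. By Theorem 2.3, with $k\to\infty$ in part (b), its value at $\alpha^*(M)$ lies between $(M-1)/C$ and $(M-1)/c$. ∎

## 3. Convergence guarantees

This section analyzes a single step of (1.1). Theorem 2.1 is then deduced in subsection 3.3.

### 3.1. Preliminaries: stability of the Hessian

Given $(x,\tau)$, let $H=\nabla^2F_\tau(x)$, let $\lambda$ be its smallest eigenvalue, and write $\|h\|_H^2=h^THh$. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ and put $Z_i=(x-y_i,\tau)$, so that $g_i=\|Z_i\|$. Recall that the exterior product satisfies $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. Differentiation gives $\nabla F_\tau(x)=\widehat{\mathbb E}\,(x-y)/g$ and

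$$\|h\|_H^2=\widehat{\mathbb E}\,\frac{\|Z\wedge h\|^2}{g^3}=\widehat{\mathbb E}\,\frac{\|(x-y)\wedge h\|^2+\tau^2\|h\|^2}{g^3},\qquad\text{so that}\quad\lambda\ge\tau^2\,\widehat{\mathbb E}\,g^{-3}.\tag{3.1}$$

In particular, $F_\tau$ has a unique minimizer $m_\tau$. Define

$$\omega=\min(\gamma\sqrt\lambda,\sqrt\tau),\qquad\delta(x,\tau)=\|\nabla F_\tau(x)\|_{H^{-1}}/\omega .$$

We call the pair $(x,\tau)$ *centered* if $\delta(x,\tau)\le1/250$.

**Lemma 3.1.** *If $\|v\|_H\le\theta\omega$ with $\theta\le1/40$, then $\|v\|\le\theta\gamma$ and*

$$(1-8\theta)H\preceq\nabla^2F_\tau(x+v)\preceq(1+8\theta)H.$$

*Proof.* The first claim follows from $\|v\|\le\|v\|_H/\sqrt\lambda$. Let $U_i=Z_i/g_i$, so that $\|h\|_H^2=\widehat{\mathbb E}\,\|U\wedge h\|^2/g$. Splitting $v$ into components parallel and orthogonal to $U_i$ gives

$$\|v\wedge h\|\le\|U_i\wedge v\|\,\|h\|+\|v\|\,\|U_i\wedge h\|.$$

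By Minkowski's inequality,

$$\Big(\widehat{\mathbb E}\,\frac{\|v\wedge h\|^2}{g^3}\Big)^{1/2}\le\frac{\|v\|_H\|h\|+\|v\|\,\|h\|_H}{\gamma}\le\frac{2\|v\|_H\|h\|_H}{\gamma\sqrt\lambda}\le2\theta\|h\|_H .$$

Hence $(\widehat{\mathbb E}\,\|(Z+v)\wedge h\|^2/g^3)^{1/2}$ lies between $(1-2\theta)\|h\|_H$ and $(1+2\theta)\|h\|_H$. Also, $\|Z_i+v\|$ lies between $(1-\theta)g_i$ and $(1+\theta)g_i$. By (3.1), the new Hessian lies between $\frac{(1-2\theta)^2}{(1+\theta)^3}H$ and $\frac{(1+2\theta)^2}{(1-\theta)^3}H$. For $\theta\le1/40$, both factors are within $8\theta$ of $1$. ∎

**Lemma 3.2.** *The pair $(x_0,\tau_0)$ is centered. Every centered pair $(x,\tau)$ satisfies*

$$\|x-m_\tau\|\le\gamma/100,\qquad F(x)-F(\widehat m)\le2\tau.$$

*Proof.* At $(x_0,\tau_0)$ the gradient equals $\widehat{\mathbb E}\,(\bar y-y)(g^{-1}-\tau_0^{-1})$. Since $|g_i^{-1}-\tau_0^{-1}|\le\|\bar y-y_i\|^2/(2\tau_0^3)$, its norm is at most $1/2000$. By (3.1), $\tau_0\lambda\ge0.98$. As $\gamma\ge\tau_0$, we get $\omega\sqrt\lambda\ge0.98$, and the first claim follows.

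Now let $(x,\tau)$ be centered. For $\|v\|_H\le\omega/100$, Lemma 3.1 gives

$$F_\tau(x+v)-F_\tau(x)\ge-0.004\,\omega\|v\|_H+0.46\|v\|_H^2 .$$

This is positive when $\|v\|_H=\omega/100$. By convexity, $\|m_\tau-x\|_H<\omega/100$. It follows that $\|x-m_\tau\|\le\gamma/100$ and $F_\tau(x)-F_\tau(m_\tau)\le\omega^2\le\tau$. It remains to use $F\le F_\tau\le F+\tau$. ∎

### 3.2. One step of the method and the ratio of negative moments

**Lemma 3.3.** *Let $(x,\tau)$ be centered, and let $K\ge1$ satisfy*

$$\tau^2\,\widehat{\mathbb E}\,g^{-2}\le K\gamma\lambda.\tag{3.2}$$

*If $\tau'=e^{-\eta}\tau$ with $0\le\eta\le1/(100K)$, then $(\mathcal N_{\tau'}(x),\tau')$ is centered. Condition (3.2) holds for every $K\ge\kappa(x,\tau)$.*

*Proof.* The last assertion follows from (3.1).

We first change $\tau$ and keep $x$ fixed. Primes denote quantities at $(x,\tau')$. We have $e^{-\eta}g_i\le g_i'\le g_i$, so (3.1) gives $H'\succeq e^{-2\eta}H$ and $\omega'\ge e^{-2\eta}\omega$. Furthermore,

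$$\|\nabla F_{\tau'}(x)-\nabla F_\tau(x)\|\le\widehat{\mathbb E}\,\frac{\|x-y\|\,(\tau^2-\tau'^2)}{g'g\,(g+g')}\le2\eta\tau^2\,\widehat{\mathbb E}\,g^{-2}.$$

By the Cauchy–Schwarz inequality and $g_i\ge\tau$,

$$\tau^2\,\widehat{\mathbb E}\,g^{-2}\le\tau^2\big(\widehat{\mathbb E}\,g^{-3}\,\widehat{\mathbb E}\,g^{-1}\big)^{1/2}\le\sqrt{\tau\lambda}.$$

Together with (3.2), this shows that the gradient changes by at most $2\eta K\omega\sqrt\lambda$. Therefore

$$\theta:=\delta(x,\tau')\le e^{3\eta}\big(\delta(x,\tau)+2\eta K\big)\le0.024\,e^{0.03}<1/40 .$$

Next we take the Newton step $v=\mathcal N_{\tau'}(x)-x$, for which $\|v\|_{H'}=\theta\omega'$. The new gradient is

$$\nabla F_{\tau'}(x+v)=\int_0^1\big(\nabla^2F_{\tau'}(x+sv)-H'\big)v\,ds .$$

By Lemma 3.1, its $H'^{-1}$-norm is at most $4\theta^2\omega'$. By the same lemma, moving from $x$ to $x+v$ multiplies the dual norm by at most $(1-8\theta)^{-1/2}$, and multiplies $\omega'$ by at least $(1-\theta)(1-8\theta)^{1/2}$. Thus

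$$\delta(x+v,\tau')\le\frac{4\theta^2}{(1-\theta)(1-8\theta)}<\frac1{250}.\qquad∎$$

To estimate $\kappa$, we use $\widehat{\mathbb E}\,g^{-2}\le(\widehat{\mathbb E}\,g^{-3})^{2/3}$. It shows that if $g_i\le\Gamma$ for at least $pk$ indices, then

$$\kappa(x,\tau)\le\gamma^{-1}\big(\widehat{\mathbb E}\,g^{-3}\big)^{-1/3}\le p^{-1/3}\,\Gamma/\gamma.\tag{3.3}$$

In particular, $\kappa\le p^{-1/3}$ if a data point nearest to $x$ has multiplicity at least $pk$.

### 3.3. Proof of Theorem 2.1

In each case we show by induction, using Lemmas 3.2 and 3.3, that the pairs $(x_t,\tau_t)$ are centered. Since $\log M\le M-1$, it suffices to find a suitable $K$ in (3.2) at centered pairs.

(a) Take $K=\kappa(x,\tau)$, which is at most $k^{1/3}$ by (3.3).

(b) We first locate $m_\tau$ by the argument of [8, Lemma 2.1]. Call $i$ *good* if $\|y_i-\mu\|\le\rho$. Put $s=\sqrt2\max(\rho,\tau)$ and $D=\|m_\tau-\mu\|$. At $x=m_\tau$, each good $Z_i$ is within distance $s$ of the vector $m_\tau-\mu$. If $D>s$, the cosine of the angle between these two vectors is at least $\sqrt{1-s^2/D^2}$. Taking the component of the equation $\nabla F_\tau(m_\tau)=0$ along $m_\tau-\mu$ gives $(1-\alpha)\sqrt{1-s^2/D^2}\le\alpha$. Hence $D\le s/\sqrt{1-2\alpha}$, and this bound also holds if $D\le s$.

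Let $(x,\tau)$ be centered and put $\Gamma=\|x-\mu\|+s$. All good indices have $g_i\le\Gamma$, so Lemma 3.2 gives $\Gamma\le\Gamma/100+D+s$. Thus

$$\Gamma\le\frac{3\max(\rho,\tau)}{\sqrt{1-2\alpha}}.\tag{3.4}$$

For $\tau\ge\rho$, this is the required bound on $\|x-\mu\|$. Moreover, (3.3) with $p=1/2$ and $\gamma\ge\tau$ gives $\kappa\le4/\sqrt{1-2\alpha}$.

(c) We verify (3.2) with $K=100\zeta^{-3/2}$. If $\tau\ge\rho$ or $k<20/\zeta$, the bounds on $\kappa$ above suffice. Assume therefore that $\tau<\rho$ and $k\ge20/\zeta$. By (3.4), good indices have $g_i\le5\rho$.

Consider the good points within distance $\zeta\rho/4$ of a given line. Their projections onto the line are $\zeta\rho/2$-separated and lie in an interval of length $2\rho$. There are thus at most $5/\zeta\le k/4$ of them. At least $k/2$ good points are farther from the line, and (3.1) yields $\lambda\ge\zeta^2/(4000\rho)$.

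The data point nearest to $x$ contributes $\tau^2/(k\gamma^2)\le\gamma\lambda$ to the left side of (3.2). All other points have $g_i\ge\zeta\rho/2$. By the Cauchy–Schwarz inequality, they contribute at most

$$\tau\big(\tau^2\,\widehat{\mathbb E}\,g^{-3}\big)^{1/2}\Big(\frac2{\zeta\rho}\Big)^{1/2}\le\gamma\lambda\Big(\frac{2}{\zeta\rho\lambda}\Big)^{1/2}\le90\,\zeta^{-3/2}\gamma\lambda.\qquad∎$$

### 3.4. Consequences for the median of means estimator

Let $y_1,\dots,y_k$ be the means of disjoint blocks of $n$ i.i.d. observations with mean $\mu$ and covariance $\Sigma\neq0$. Put $\rho^2=8\operatorname{tr}(\Sigma)/n$. By Chebyshev's inequality, $\|y_i-\mu\|>\rho$ has probability at most $1/8$. By Hoeffding's inequality, with probability at least $1-e^{-k/32}$ this happens for at most $k/4$ blocks.

Take $M=1.001$ and any $\tau_0\ge\rho$ satisfying (2.1). On this event, Theorem 2.1(b) shows that the last iterate with $\tau_t\ge\rho$ satisfies

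$$\|x_t-\mu\|\le13\sqrt{\operatorname{tr}(\Sigma)/n}.$$

This has the order of the bound proved in [8] for the exact median of means. It is reached after $O(\log(\tau_0/\rho))$ Newton steps, with an implied constant independent of $k$ and $d$.

## 4. Divergence and breakdown

We construct divergent samples for ratios close to one, moderate ratios and large ratios. Theorem 2.3 is deduced in subsection 4.5.

### 4.1. Preliminaries: escape to infinity

It is convenient to allow the points to carry arbitrary positive weights that sum to one. We call a sample *divergent* for $M$ if, for some $\tau_0$, inequality (2.1) is strict and $\|x_t\|\to\infty$. Rescaling the sample then gives any prescribed $\tau_0$.

**Lemma 4.1.** *If $\max_i\|y_i\|\le R$, $\tau\le R$ and $\|x\|\ge5R$, then $\|\mathcal N_\tau(x)\|\ge4\|x\|$. Consequently, divergence is preserved under sufficiently small simultaneous changes of the points, the weights and $M$.*

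*Proof.* Let $u=x/\|x\|$ and $G=\nabla F_\tau(x)$. Each $Z_i$ is within $\sqrt2R$ of $x$, and $g_i\ge0.8\|x\|$. Hence $\langle G,u\rangle^2\ge0.92$ and, by (3.1), $u^THu\le2R^2/(0.8\|x\|)^3$. Since $\|G\|\le1$,

$$\|H^{-1}G\|\ge G^TH^{-1}G\ge\frac{\langle G,u\rangle^2}{u^THu}\ge5\|x\|.$$

This proves the first claim. Given a divergent sample, choose $R>\max_i\|y_i\|$ and then $t$ with $\|x_t\|>5R$ and $\tau_t<R$. These strict inequalities survive small perturbations, because $x_t$ depends continuously on all the parameters. By the first claim, they imply divergence. ∎

If the sample lies on a line, the iterates stay on that line and follow the one-dimensional Newton iteration. In this case $F_\tau''=\tau^2\,\widehat{\mathbb E}\,g^{-3}$. If $x$ is at distance $D>0$ from the convex hull of the sample, the Newton step points toward the sample and has length

$$\frac{|F_\tau'(x)|}{F_\tau''(x)}\ge\frac{D(D^2+\tau^2)^{-1/2}}{\tau^2(D^2+\tau^2)^{-3/2}}=D+\frac{D^3}{\tau^2}.\tag{4.1}$$

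### 4.2. Ratios close to one

The construction uses one light cluster, surrounded on alternating sides by clusters of geometrically increasing weight. The iterates follow $m_\tau$ through the heavy clusters on one side, but jump over the light one. They are then thrown back and forth with increasing amplitude.

**Proposition 4.2.** *There are absolute constants $A,\eta_0>0$ with the following property. If $\eta=\log M\le\eta_0$ and $k\eta^3\ge A$, then there is a divergent sample of size $k$ on a line with a fraction at least $\frac12+\frac14A^{-3/2}\eta^2$ of its points at the origin.*

*Proof.* Let $A$ be a sufficiently large absolute constant, and put $\varepsilon=A^{-1/2}$ and $\eta_0=A^{-10}$. The constants in $O(\cdot)$ below are absolute and do not depend on $A$.

*Step 1: the sample.* Let $L$ be the smallest integer that is at least $k\eta^2A^{-3/2}$ and has the parity of $k$. Then $\ell=L/k$ lies between $\eta^2A^{-3/2}$ and $2\eta^2A^{-3/2}$. Let $J$ be the largest odd integer with $A^J\eta\le1/A$, so that $A^J\eta>A^{-3}$. Define the sites

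$$a_0=1,\qquad a_j=1+(-1)^{j+1}A^j\eta/10\quad(1\le j\le J).$$

Place $Lq_j$ points at $a_j$, where

$$Lq_j=\lceil LA^{j+1}\eta\rceil\quad(j<J),\qquad q_J=10 .$$

Since $LA\eta\ge A^{1/2}$, we have $q_j=(1+O(\varepsilon))A^{j+1}\eta$ for $j<J$. In particular, $\sum_{j<J}q_j\le2/A$.

Place the remaining points at $0$ and at $1/\eta$, in such a way that exactly $(k+L)/2$ points lie in $[0,1]$. The origin has weight $w\ge\frac12+\frac\ell4$, as required, and the point $1/\eta$ has weight at least $1/3$. Every occupied location other than $a_0$ has weight at least

$$\ell q_1\ge A^{1/2}\eta^3\ge(100\eta)^3.\tag{4.2}$$

Put $\tau_*=\sqrt{2\ell/w}$, and note that $\tau_*\le\eta$. We use the schedule

$$\tau_t=\tau_*e^{(T-t-1/2)\eta},$$

where the integer $T\ge1000$ is so large that $\tau_0>10/\eta$.

*Step 2: the Newton map near $1$.* Let $S$ be the nondecreasing step function that vanishes on $(a_0,a_1)$ and jumps by $q_j$ at $a_j$. Then $F'=\ell(1+2S)$ on $(0,1/\eta)$, away from the sites. Call $x=1+\xi$ *admissible* if $|\xi|\le2/A$ and $|x-a_j|\ge A^j\eta/20$ for all $j$. We claim that for admissible $x$ and $\tau=\sigma\tau_*\le300\eta$,

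$$\frac{F_\tau'(x)}{w\tau^2}=\frac{1+2S(x)}{2\sigma^2}-\frac1{2x^2}+O(\varepsilon\eta),\qquad\frac{F_\tau''(x)}{w\tau^2}=1+O(\varepsilon).\tag{4.3}$$

The term $(1+2S)/(2\sigma^2)$ equals $F'/(w\tau^2)$. It remains to estimate $(F_\tau'-F')/(w\tau^2)$ and $F_\tau''/(w\tau^2)$. The origin contributes $-1/(2x^2)+O(\eta^2)$ to the first quantity and $1+O(1/A)$ to the second. Any other location, of weight $p$ and at distance $D$ from $x$, contributes at most $p/D^2$ and $2p/D^3$ in absolute value. We treat these locations in turn.

- For $a_j$ with $j<J$, we have $p=O(\varepsilon A^j\eta^3)$. The contributions are $O(\varepsilon\eta A^{-j})$ and $O(\varepsilon A^{-2j})$, and they are summable over $j$.
- For $a_J$, we have $p=O(\eta^2)$ and $D\ge A^{-3}/20$. Both contributions are $O(A^9\eta^2)=O(\varepsilon\eta)$.
- For the point $1/\eta$, both contributions are $O(\eta^2)$.

This proves (4.3). If in addition $|\log\sigma|\le\varepsilon$, expanding $\sigma^{-2}$ and $x^{-2}$ gives

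$$\mathcal N_\tau(x)-1=\log\sigma-S(x)+O(\varepsilon)\big(\eta+|\xi|+|\log\sigma|+|S(x)|\big).\tag{4.4}$$

*Step 3: the approach.* Put $\xi_t=x_t-1$ and $t_1=T-1000$. We show by induction that $(x_t,\tau_t)$ is centered for $t\le t_1$. Suppose it is centered for some such $t$.

If $\tau_t\le300\eta$, then (4.3) and $\log(\tau_t/\tau_*)\ge999.5\eta$ give $F'_{\tau_t}(1+900\eta)<0$. Hence $m_{\tau_t}>1+900\eta$. By Lemma 3.2,

$$|x_t-m_{\tau_t}|\le(|\xi_t|+300\eta)/100,\tag{4.5}$$

and so $\xi_t\ge800\eta$. Thus $(\xi_t^2+\tau_t^2)^{1/2}\ge300\eta$, whether or not $\tau_t\le300\eta$.

If $a_0$ is a location nearest to $x_t$, it follows that $\gamma\ge300\eta$. The points at the origin then have $g_i\le1+\gamma$, and (3.3) gives $\kappa\le2^{1/3}(1+1/\gamma)\le1/(100\eta)$. If some other location is nearest, the same bound follows from (3.3) and (4.2). Lemma 3.3 completes the induction.

At time $t_1$ we have $\tau_{t_1}\le300\eta$, and (4.3) also gives $F'_{\tau_{t_1}}(1+1100\eta)>0$. With (4.5), this shows that $\xi_{t_1}\in[800\eta,1200\eta]$.

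*Step 4: the jump.* Every point with $\xi\in[\eta/4,1200\eta]$ is admissible and has $S=0$. By induction, (4.4) yields

$$\xi_t=(T-t-1/2)\eta+O(\varepsilon\eta)\qquad(t_1<t\le T).$$

In particular, $\xi_T\in[-\eta,-\eta/4]$.

*Step 5: amplification.* We claim that

$$\tfrac14A^j\eta\le(-1)^{j+1}\xi_{T+j}\le2A^j\eta\qquad(0\le j\le J).\tag{4.6}$$

The case $j=0$ is Step 4. Suppose (4.6) holds for some $j\le J$. Then $x_{T+j}$ is admissible. The sites separating it from the interval $(a_0,a_1)$ are exactly $a_j,a_{j-2},\dots$, so

$$S(x_{T+j})=(-1)^{j+1}(q_j+q_{j-2}+\cdots)=(-1)^{j+1}q_j\,(1+O(\varepsilon)).$$

At the next step, $|\log\sigma|=(j+3/2)\eta\le2A^j\eta\le\varepsilon$. Since $A^j\eta\le q_j/A$, formula (4.4) gives

$$\xi_{T+j+1}=(-1)^jq_j\,(1+O(\varepsilon)).$$

For $j<J$ this proves (4.6) for $j+1$. For $j=J$ it gives $x_{T+J+1}\le-8$. By (4.1), the next iterate is at least $512/\eta^2$. Lemma 4.1 with $R=1/\eta$ now gives divergence. ∎

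### 4.3. Moderate ratios

When $M$ is bounded away from one, Lemma 3.3 no longer guides the iterates to the obstacle. We use a nearly symmetric sample instead, and pass to a limit.

**Proposition 4.3.** *For every compact interval $I\subset(1,\infty)$ there are $k_0,c_0>0$ with the following property. For all $M\in I$ and $k\ge k_0$, there is a divergent sample of size $k$ in which a fraction at least $\frac12+c_0$ of the points coincide.*

*Proof.* It suffices to find, for each $M>1$, a divergent weighted sample in which one point has weight $1/2$. Indeed, by Lemma 4.1 we may then increase that weight slightly, vary $M$ in a neighborhood, and round the weights to multiples of $1/k$ for all large $k$. Finitely many of these neighborhoods cover $I$.

Fix $M$ and take $\tau_0=30$. For $a\in(0,1/2)$ and a large integer $n$, put $p=M\tau_n^2/2$. Assign the weights $\frac12-p,\ p,\ \frac12$ to the points $-1,\ a,\ 1$.

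*Step 1: the limiting maps.* Let $b(x)=x/(1-x^2)^2$. Fix $j\in\mathbb Z$, put $\tau=\tau_{n+j}$, and let $n\to\infty$. Expanding in $\tau$ gives, locally uniformly on $(-1,1)\setminus\{a\}$,

$$\tau^{-2}F_\tau'(x)\to b(x)-M^{2j+1}\mathbf 1\{x<a\},\qquad\tau^{-2}F_\tau''(x)\to b'(x)=\frac{1+3x^2}{(1-x^2)^3}.$$

So $\mathcal N_{\tau_{n+j}}$ converges locally uniformly to $\Psi$ on $(a,1)$ and to $\Psi_j$ on $(-1,a)$, where

$$\Psi(x)=\frac{4x^3}{1+3x^2},\qquad\Psi_j(x)=\Psi(x)+\frac{M^{2j+1}}{b'(x)}.$$

These maps do not depend on $a$.

*Step 2: the early iterates.* Let $|x|\le a/20$ and $\tau\le30$. Between $x$ and $0$, each $g_i$ changes by a relative amount at most $1/19$. On that segment, $F''_\tau$ therefore stays between $\frac12F''_\tau(x)$ and $\frac32F''_\tau(x)$. Also $|F_\tau'(0)|\le2p$ and $F_\tau''(x)\ge\tau^2/31^3$. The mean value theorem gives

$$|\mathcal N_\tau(x)|\le|x|/2+Bp/\tau^2,\qquad B=2\cdot31^3 .$$

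Choose $j_0<0$ with $BM^{2j_0+1}\le a/20$. Since $|x_0|\le2p$, induction yields

$$|x_t|\le2Bp/\tau_t^2=BM^{2(t-n)+1}\qquad(0\le t\le n+j_0).$$

Along a subsequence of $n$, the limits $z_j=\lim x_{n+j}$ therefore exist for all $j\le j_0$. They satisfy $z_j=\Psi_j(z_{j-1})$, and $z_j\to0$ as $j\to-\infty$.

*Step 3: the choice of $a$.* Since $\Psi'(0)=b''(0)=0$, there is an interval around $0$ on which $|\Psi_j'|\le1/2$ for all $j<0$. Hence any two sequences with the properties just stated agree for all sufficiently negative $j$, even if they arise from different values of $a$.

Fix one such sequence. Let $\mathcal C$ be the set of all numbers obtainable from its terms by finitely many applications of the maps $\Psi$ and $\Psi_j$, $j\in\mathbb Z$. This set is countable. Because $\Psi_{-1}(0)=1/M$, $\Psi_0(0)=M$, and $\Psi_j$ increases with $j$, we can choose $a\notin\mathcal C$ so small that on $[-a,a]$

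$$\Psi_j<1\ \text{ for }j<0,\qquad\Psi_j>1\ \text{ for }j\ge0.\tag{4.7}$$

*Step 4: escape.* We now continue the sequence $(z_j)$ belonging to this $a$. As long as $z_{j-1}\in(-a,1)$, it lies in $\mathcal C$ and so differs from $a$. By Step 1, the next limit $z_j$ exists along the same subsequence. There are two cases.

- If $z_{j-1}\in(a,1)$, then $z_j=\Psi(z_{j-1})\in(0,z_{j-1})$. The iterates of $\Psi$ tend to $0$ on $(0,1)$, so the sequence returns to $(0,a)$ after finitely many steps.
- If $z_{j-1}\in(-a,a)$, then $z_j=\Psi_j(z_{j-1})>-a$. By (4.7), $z_j<1$ if $j<0$ and $z_j>1$ if $j\ge0$.

Consequently, $z_j>1$ for some $j\ge0$. For this $j$, the iterate $x_{n+j}$ stays at a positive distance from $[-1,1]$ as $n\to\infty$ along the subsequence. By (4.1), $|x_{n+j+1}|\to\infty$. Lemma 4.1 shows that the sample is divergent for all large $n$ in the subsequence. ∎

### 4.4. Large ratios

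For large $M$, both convergence and divergence are governed by the cubic map mentioned in the introduction.

**Proposition 4.4.**

*(a) If $\alpha M^{3/2}\le1/8$, then $x_t\to\widehat m$ for every sample in $\mathcal D_1(\alpha,0)$.*

*(b) If $\beta\le1/64$ and $\beta M^{3/2}\ge500$, then the sample with weight $1-\beta$ at $(0,0)$ and weight $\beta/2$ at each of $(1,1)$ and $(1,-1)$ is divergent.*

*Proof.* In both parts, let the majority lie at the origin with weight $1-\beta$. Write $g=(\|x\|^2+\tau^2)^{1/2}$. Let $\beta G_1$ and $\beta H_1$ be the contributions of the other points to the gradient and the Hessian. Then

$$H\,\mathcal N_\tau(x)=Hx-\nabla F_\tau(x)=-(1-\beta)\frac{\|x\|^2x}{g^3}+\beta(H_1x-G_1).\tag{4.8}$$

We follow the quantity $s_t=\|x_{t-1}\|/\tau_t$.

(a) Here $\beta\le\alpha\le1/8$. We have $\|G_1\|\le1$, $\|H_1\|\le1/\tau$ and $H\succeq(1-\beta)\tau^2g^{-3}I$. If $s_t\le1/2$, then (4.8) gives

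$$s_{t+1}\le M\Big(s_t^3+\frac{\beta}{1-\beta}(1+s_t)(1+s_t^2)^{3/2}\Big)\le Ms_t^3+3\beta M .$$

So the inequality $s_t\le1/(2\sqrt M)$ passes from $t$ to $t+1$. It holds for $t=1$, because (2.1) gives $\|\bar y\|\le\beta\max_i\|y_i\|\le\beta\tau_0/5$. Hence $\|x_t\|\le\tau_{t+1}\to0$.

(b) Take $\tau_0=20$. By symmetry, the iterates stay on the first axis, and we read (4.8) as a scalar identity. We have $|G_1|\le1$ and

$$0\le H_1\le\big((x-1)^2+1+\tau^2\big)^{-1/2}\le2/g .$$

Thus $|H_1x-G_1|\le3$ and $H\le(\tau^2+2\beta g^2)/g^3$.

Suppose that $s=|x|/\tau\ge3\beta^{1/3}$. Since $3\beta^{1/3}\le3/4$, we have $|x|^3/g^3\ge8\beta$. The right side of (4.8) then has absolute value at least $|x|^3/(2g^3)$. Therefore

$$\frac{|\mathcal N_\tau(x)|}{|x|}\ge\frac{s^2}{2+4\beta(1+s^2)}\ge\min(s^2/6,\,8).\tag{4.9}$$

Since $x_0=\beta$, we have $s_1=\beta M/20$. The hypothesis gives $s_1\ge3\beta^{1/3}$ and $Ms_1^2\ge12$. By (4.9) and induction, $s_{t+1}\ge2s_t$ for all $t$. Once $s_t^2\ge48$, each step multiplies $|x_t|$ by at least $8$. ∎

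### 4.5. Proof of Theorem 2.3

(a) Take $c=1/12800$. If $\alpha\ge1/64$, then

$$c\,\phi(k,\alpha)\le\max\big(0.01k^{-1/3},\ \sqrt{1-2\alpha}/400\big),$$

and part (a) or part (b) of Theorem 2.1 applies, with $\rho=0$. If $\alpha<1/64$, then $M\le(\frac1{16}+2c)\alpha^{-2/3}\le\frac14\alpha^{-2/3}$, and Proposition 4.4(a) applies.

(b) The hypothesis implies $M-1\ge C\max(k^{-1/3},\sqrt{1-2\alpha})$. We consider three ranges of $M$. Each requires only that $C$ exceed an absolute constant.

Suppose that $\eta=\log M\le\eta_0$. Then $\eta\ge(M-1)/2$, so for large $C$ we have $k\eta^3\ge A$ and $1-2\alpha\le\frac12A^{-3/2}\eta^2$. The sample from Proposition 4.2 therefore belongs to $\mathcal D_1(\alpha,0)$.

Suppose that $M\in I=[e^{\eta_0},1600]$. Then $k\ge(C/1600)^3$ and $1-2\alpha\le(1600/C)^2$. For large $C$, this gives $k\ge k_0$ and $1-2\alpha\le2c_0$. The sample from Proposition 4.3 belongs to $\mathcal D_1(\alpha,0)$.

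Suppose that $M\ge1600$, and put $\alpha'=\min(\alpha,1/64)$. Then $M\ge100\,\alpha'^{-2/3}$. This is immediate if $\alpha\ge1/64$, and it follows from $M\ge C\phi(k,\alpha)$ otherwise. Since $\alpha'k\ge2$, there is $\beta\in[\alpha'/2,\alpha']$ such that $\beta k$ is an even integer. Then $\beta M^{3/2}\ge500$, and Proposition 4.4(b) gives a divergent sample in $\mathcal D_1(\alpha,0)$.

Embedding these samples in $\mathbb R^d$ does not change their iterates. Stability under perturbations follows from Lemma 4.1. ∎
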